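\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Short Proof of the LipLT Bound via Induction over the Output Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness certificates for deep classifiers often rest on an upper bound for the Lipschitz constant of the network. The LipLT recursion of Fazlyab, Entesari, Roy, and Chellappa computes such a bound for residual networks, and it never exceeds the naive product of layer bounds. The original proof obtains the first fact by unrolling the network, and the second by a separate nested induction over partially transformed networks. In this paper, we obtain both from one induction whose step is a four-line chain of inequalities. We treat the output matrix as a variable. The recursion then has only two terms, and the true Lipschitz constant and the product bound satisfy it with opposite inequalities. The same recursion shows that the midpoint loop transformation is the best scalar one at every depth, with or without skip connections.
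\end{abstract}

\section{Introduction}

A small change to the input of a deep network can change its prediction \cite{szegedy}. An upper bound on the Lipschitz constant limits this effect and turns a margin between logits into a certified radius \cite{tsuzuku}. The cheapest such bound multiplies the constants of the individual layers, but this \emph{naive bound} ignores all cancellation between layers.

Fazlyab, Entesari, Roy, and Chellappa \cite{liplt} recover some of this cancellation with a recursion called LipLT. Their main theorem \cite[Theorem~3]{liplt} says that LipLT returns a Lipschitz constant for a residual network and for each of its initial subnetworks. Its companion \cite[Proposition~4]{liplt} says that these constants are at most the naive ones. Each step of the recursion refers to every earlier layer, and both proofs carry this whole history along.

\paragraph{Our Contribution}
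\textbf{(1)} We prove the main theorem of \cite{liplt} and its companion together, with the same constants, by an induction that looks at one layer at a time (Theorem~\ref{thm:main}). The proof uses only the sum and product rules for norms and Lipschitz constants. It never unrolls the network, and it needs no intermediate family of partially transformed networks.
\textbf{(2)} We record two by-products, neither of which is used in that proof. The $\ell_2$ refinement of LipLT follows without semidefinite programming (Proposition~\ref{prop:refine}). The optimality of the midpoint transformation, proved in \cite{liplt} for one layer without a skip connection, holds for all residual networks of the form considered there (Proposition~\ref{prop:opt}).

\subsection{Related Work}

\paragraph{Proofs by Unrolling}
Loop transformation is a classical tool of control theory \cite{desoer}. We take from \cite{liplt} its application to residual layers, as well as the recursion itself. The proof there first writes each pre-activation as a sum over all earlier nonlinearities \cite[Lemma~1]{liplt}, and then bounds that sum by strong induction. Sharifi and Fazlyab \cite[Theorem~2]{sharifi} follow the same two steps for feedforward networks with neuron-wise slope bounds. Entesari, Sharifi, and Fazlyab \cite{entesari} also unroll the network, and refer to \cite{liplt} for the comparison with the naive bound.

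\paragraph{Proofs by Subset Expansion}
The closest earlier result is that of Combettes and Pesquet \cite[Theorem~4.2]{cp} for feedforward networks with averaged activations. Their bound is a sum over all subsets of the hidden layers. They also compare it with the naive bound and give it a recursive form \cite[Proposition~4.3]{cp}. Pintore and Despr\'es \cite{pd} simplify the proof for slopes in $[0,1]$ by expanding the Jacobian into $2^L$ products, where $L$ is the number of hidden layers. These results do not include skip connections, and passing from the subset sum to a recursion is a further step.

\paragraph{Propagating an Output Matrix}
Absorbing the linear part of the last layer into the output matrix is a familiar device, and we do not claim it. It underlies backward bound propagation \cite{wong,crown}, and, as we recall it, the inductive proof in \cite{cp} also merges two adjacent weight matrices. What we add is the identity \eqref{eq:two-term} for the residual LipLT bound, and its use to prove both guarantees at once. Semidefinite bounds \cite{lipsdp}, including recent layer-wise ones for residual blocks \cite{xu}, produce different constants and are not used here.

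\subsection{Preliminaries and Notation}

Vectors are measured in an $\ell_p$ norm, $1\le p\le\infty$. More generally, any norms will do if those on the pre-activations are \emph{monotone}, meaning that $|u_i|\le|v_i|$ for all $i$ implies $\|u\|\le\|v\|$. Matrices are measured in any norms satisfying $\|Av\|\le\|A\|\|v\|$ and $\|AB\|\le\|A\|\|B\|$, such as the induced norms. We write $\Lip(f)$ for the least Lipschitz constant of $f$, so that
\[
\Lip(f+g)\le\Lip(f)+\Lip(g),\qquad \Lip(f\circ g)\le\Lip(f)\Lip(g).
\]
Dimensions are always compatible. An empty sum is zero, and an empty product is $1$ or the identity matrix.

\section{The LipLT Bound via a Two-Term Recursion}\label{sec:main}

We begin with one residual layer $h(x)=Hx+G\phi(Wx)$. As in \cite{liplt}, the map $\phi$ applies to each coordinate a function whose difference quotients lie in $[\alpha,\beta]$, where $0\le\alpha\le\beta<\infty$.

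\paragraph{Loop transformation}
Put
\[
c=\frac{\alpha+\beta}{2},\qquad r=\frac{\beta-\alpha}{2},\qquad \psi(y)=\phi(y)-cy,\qquad \hat H=H+cGW.
\]
In each coordinate, $\psi$ has difference quotients in $[-r,r]$, so $\Lip(\psi)\le r$. For any matrix $A$ we have $Ah(x)=A\hat Hx+AG\psi(Wx)$. Hence, for any Lipschitz map $f$,
\begin{equation}\label{eq:one-layer}
\Lip\big(A(h\circ f)\big)\le\Lip(A\hat Hf)+r\|AG\|\Lip(Wf).
\end{equation}

\subsection{Multi-layer Neural Networks}

Consider the network
\[
y_k=W_kx_k\quad(0\le k\le L),\qquad x_{k+1}=H_kx_k+G_k\phi(y_k)\quad(0\le k<L),
\]
whose output is $y_L=x_L$ under the convention $W_L=I$. We regard $x_k$ and $y_k$ as functions of the input $x_0$. With $\hat H_k=H_k+cG_kW_k$, the LipLT constants are $m_0=\|W_0\|$ and
\begin{equation}\label{eq:liplt}
m_k=\|W_k\hat H_{k-1}\cdots\hat H_0\|+\sum_{j=0}^{k-1}r\,\|W_k\hat H_{k-1}\cdots\hat H_{j+1}G_j\|\,m_j
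\qquad(1\le k\le L).
\end{equation}

\begin{theorem}[cf.\ {\cite[Theorem~3 and Proposition~4]{liplt}}]\label{thm:main}
Let $P_k=\prod_{j<k}\big(\|\hat H_j\|+r\|G_j\|\|W_j\|\big)$. For $k=0,\dots,L$,
\[
\Lip(y_k)\;\le\; m_k\;\le\;\|W_k\|P_k\;\le\;\|W_k\|\prod_{j<k}\big(\|H_j\|+\beta\|G_j\|\|W_j\|\big).
\]
Thus the network is $m_L$-Lipschitz, and $m_L$ is at most the naive bound.
\end{theorem}

\begin{proof}
Let $m_k(A)$ be the right-hand side of \eqref{eq:liplt} with an arbitrary matrix $A$ in place of $W_k$, so that $m_0(A)=\|A\|$ and $m_k(W_k)=m_k$. Separating the summand $j=k$ from $m_{k+1}(A)$ gives
\begin{equation}\label{eq:two-term}
m_{k+1}(A)=m_k(A\hat H_k)+r\|AG_k\|\,m_k(W_k).
\end{equation}
We show by induction on $k$ that
\[
\Lip(Ax_k)\le m_k(A)\le\|A\|P_k\qquad\text{for every matrix }A.
\]
For $k=0$ this says that $\Lip(Ax_0)\le\|A\|$. For the step, use \eqref{eq:one-layer}, and then the two halves of the hypothesis for the matrices $A\hat H_k$ and $W_k$:
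\begin{align*}
\Lip(Ax_{k+1})
&\le\Lip(A\hat H_kx_k)+r\|AG_k\|\Lip(W_kx_k)\\
&\le m_k(A\hat H_k)+r\|AG_k\|\,m_k(W_k)\\
&\le\|A\hat H_k\|P_k+r\|AG_k\|\,\|W_k\|P_k\\
&\le\|A\|P_{k+1}.
\end{align*}
The second line is $m_{k+1}(A)$ by \eqref{eq:two-term}, which completes the induction. Taking $A=W_k$ gives the first two inequalities of the theorem. The third holds because $\|\hat H_j\|\le\|H_j\|+c\|G_j\|\|W_j\|$ and $c+r=\beta$.
\end{proof}

The proof also covers the constants that \cite{liplt} uses for training. If $u_i$ is the $i$-th unit vector, then $m_L\big((u_i-u_j)^\top\big)$ is the bound given there for the difference of logits $i$ and $j$.

\paragraph{Comparison with the original proof}
The argument of \cite{liplt} makes four passes over the layers. One unrolls the network, and a second estimates the resulting sum. For the comparison with the naive bound, it introduces constants $\tilde m_k^i$ in which only the last $i$ layers are transformed, and runs a third pass over $i$ inside a fourth over $k$. The proof above makes one pass. Identity \eqref{eq:two-term} does not conceal another, since it only separates the last term of a definition.

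\paragraph{Bound refinement}
In the $\ell_2$ norm, a weighted version of \eqref{eq:one-layer} gives the refined bounds of \cite[Theorems~2 and~4]{liplt}, which are derived there from the matrix inequality of \cite{lipsdp}. The proofs of this proposition and the next are in Appendix~\ref{app}.

\begin{proposition}[\cite{liplt}]\label{prop:refine}
For $0\le j\le k<L$, let $B_{k,j}=\hat H_k\cdots\hat H_{j+1}G_j$, and let $T_{k,j}$ be diagonal with $B_{k,j}^\top B_{k,j}\preceq T_{k,j}$. Put $m_0'=1$ and
\[
m_{k+1}'=\|\hat H_k\cdots\hat H_0\|_2+r\sum_{j=0}^{k}\|W_j^\top T_{k,j}W_j\|_2^{1/2}\,m_j'.
\]
Then $\Lip(x_k)\le m_k'$ in the $\ell_2$ norm for $k=0,\dots,L$.
\end{proposition}

\paragraph{Optimality of the midpoint}
In layer $j$, one could subtract any multiple $\gamma_jy$ from $\phi(y)$. The linear part of the layer and the slope bound of the remainder then become
\[
H_j^\gamma=H_j+\gamma_jG_jW_j,\qquad r_j^\gamma=\max\{|\alpha-\gamma_j|,|\beta-\gamma_j|\}=r+|c-\gamma_j|.
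\]
Let $m_k^\gamma$ be the sequence generated by \eqref{eq:liplt} when each $\hat H_j$ is replaced by $H_j^\gamma$, and the factor $r$ in the $j$-th summand by $r_j^\gamma$. The choice $\gamma_0=c$ is shown to be optimal in \cite{liplt} when $L=1$ and $H_0=0$. Neither restriction is needed.

\begin{proposition}\label{prop:opt}
For every $\gamma\in\mathbb R^L$ and $k=0,\dots,L$, we have $m_k\le m_k^\gamma$.
\end{proposition}

\section{Limitations}

\textbf{(1)} The original proof of $\Lip(y_k)\le m_k$ is already short. For that inequality alone, we save the unrolling lemma and the estimate of the sum over earlier layers. The larger saving is in the comparison with the naive bound, which now costs two more lines of the same display.
\textbf{(2)} The estimate $\Lip(\psi)\le r$ requires an assumption on the norm. It is verified in \cite{liplt} for $\ell_p$ norms, all of which we cover. Appendix~\ref{app} shows that the theorem is false for arbitrary induced norms.
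\textbf{(3)} Proposition~\ref{prop:opt} concerns one scalar shift per layer. When the slope bounds vary between neurons, the midpoint choice can be worse than no transformation \cite{sharifi}.

\section{Conclusion}

Once its output matrix is a variable, the LipLT bound obeys a two-term recursion with nonnegative coefficients. The true Lipschitz constant grows no faster than this recursion allows, and the product bound grows at least as fast. A single induction therefore places LipLT between them.

\appendix
\section{Supplementary Material}\label{app}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:refine}}]
If $T$ is diagonal and $B^\top B\preceq T$, then every $T_{ii}$ is nonnegative, and
\[
\|B(\psi(y)-\psi(y'))\|_2^2\le\sum_iT_{ii}\big(\psi(y)-\psi(y')\big)_i^2\le r^2(y-y')^\top T(y-y').
\]
So $x\mapsto B\psi(Wx)$ has Lipschitz constant at most $r\|W^\top TW\|_2^{1/2}$. Multiplying $x_{j+1}=\hat H_jx_j+G_j\psi(W_jx_j)$ by $\hat H_k\cdots\hat H_{j+1}$, we obtain
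\[
\Lip(\hat H_k\cdots\hat H_{j+1}x_{j+1})\le\Lip(\hat H_k\cdots\hat H_jx_j)+r\|W_j^\top T_{k,j}W_j\|_2^{1/2}\Lip(x_j).
\]
Summing over $j=0,\dots,k$ and cancelling the common terms gives
\[
\Lip(x_{k+1})\le\|\hat H_k\cdots\hat H_0\|_2+r\sum_{j=0}^k\|W_j^\top T_{k,j}W_j\|_2^{1/2}\Lip(x_j).
\]
Since $\Lip(x_0)=1=m_0'$, the claim follows by induction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:opt}}]
Define $m_k^\gamma(A)$ in the same way as $m_k(A)$. It satisfies \eqref{eq:two-term} with $H_k^\gamma$ and $r_k^\gamma$ in place of $\hat H_k$ and $r$. We prove by induction that $m_k(A)\le m_k^\gamma(A)$ for every $A$. At $k=0$ both sides equal $\|A\|$.

By definition, $m_k(A)$ is a nonnegative combination of terms $\|AM\|$, where neither the matrices $M$ nor the coefficients depend on $A$. Therefore
\[
m_k(A+BW_k)\le m_k(A)+\|B\|\,m_k(W_k)
\]
for all $A$ and $B$. Applying this to $A\hat H_k=AH_k^\gamma+(c-\gamma_k)AG_kW_k$ in \eqref{eq:two-term}, and then using the hypothesis, we get
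\begin{align*}
m_{k+1}(A)
&\le m_k(AH_k^\gamma)+\big(|c-\gamma_k|+r\big)\|AG_k\|\,m_k(W_k)\\
&\le m_k^\gamma(AH_k^\gamma)+r_k^\gamma\|AG_k\|\,m_k^\gamma(W_k)=m_{k+1}^\gamma(A).
\end{align*}
This completes the induction, and $A=W_k$ gives the proposition.
\end{proof}

\paragraph{On the Choice of Norm}
Take $L=1$, $H_0=0$, and $G_0=W_0=I$ on $\mathbb R^2$, and let $\phi$ be the ReLU, with $\alpha=0$ and $\beta=1$. Equip every copy of $\mathbb R^2$ with the non-monotone norm $\|v\|=2|v_1+v_2|+|v_2|$. In the induced matrix norm, \eqref{eq:liplt} gives $m_1=\frac12+\frac12=1$. However, $v=(1,-1)$ has norm $1$, while $\phi(v)-\phi(0)=(1,0)$ has norm $2$. Thus $m_1$ is not a Lipschitz constant, and the assumption on the norm cannot simply be dropped.

\end{document}
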